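# Combining Responsible AI (RAI) Games: Ensemble Sizes Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness, tail risk and distributional robustness can each be posed as a min-max game over an uncertainty set, and such *Responsible AI (RAI) games* are solved by ensembles. A deployed model has to meet several of these requirements together. We determine what this costs in ensemble size. Suppose that the $j$-th of $k$ games can always be solved to accuracy $\epsilon_j$ with $m_j$ members. We prove that every ensemble can then be reduced to $O(m_1+\dots+m_k)$ members while its $j$-th risk changes by $O(\epsilon_j)$, for all $j$ at once. The uncertainty sets are arbitrary, the constants are universal, and the sum is necessary. We also give a version for each fixed hypothesis class, in which the accuracy can be kept at $(1+\delta)\epsilon_j$ for an extra factor $O_\delta(\log^2 k)$ in size. The results rest on a geometric theorem: for symmetric convex classes, the fat-shattering dimension is subadditive, up to constants, under convex hulls of unions.

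## 1 Introduction

A model used for consequential decisions usually faces several requirements. It should serve every protected group, have few severe failures, and withstand shifts in the data. Gupta, Zhai, Suggala and Ravikumar [2023] placed such requirements in one framework, where a learner chooses an ensemble and an adversary chooses sample weights from an uncertainty set. Their central motivation was to handle several desiderata together, since optimizing one can damage another. They also observed that a few base learners sufficed in their experiments.

If each desideratum alone needs only a small ensemble, does their combination? Mixing the separate solutions does not answer this, because an ensemble built for one desideratum can be poor for the others. The separate solutions may also be small for unrelated reasons. One uncertainty set may have low dimension, a second may allow random sampling, and a third may need a discrepancy argument. The required accuracies can differ by orders of magnitude.

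We show that ensemble sizes add, whatever the reason that each is small (Theorem 1). The bound has no further dependence on the number of desiderata, the sample size or the accuracies. It covers every point of the trade-off between the desiderata, as well as the unions, intersections and convex combinations proposed by Gupta et al. A second result adapts to a given hypothesis class and can preserve the accuracies almost exactly (Theorem 3). The small ensemble is found by one pruning algorithm, which is the same for all uncertainty sets.

## 2 Problem Setup and Background

We are given $n$ samples and a loss with values in $[0,1]$. Each hypothesis $h\in H$ has a loss vector $\ell_h\in[0,1]^n$. For a finitely supported $a\in\mathbb R^H$, write $\ell_a=\sum_h a_h\ell_h$.

An *ensemble* is a finitely supported distribution $Q$ on $H$, and its *members* are the points of its support. A *sub-ensemble* of $Q$ is any ensemble whose members are members of $Q$; the weights may change. For a nonempty uncertainty set $W$ in the simplex $\Delta_n$, define
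$$R_W(Q)=\sup_{w\in W}\langle w,\ell_Q\rangle,\qquad \|a\|_W=\sup_{w\in W}|\langle w,\ell_a\rangle| .$$
The randomized ensemble RAI game is $\min_Q R_W(Q)$. Note that $|R_W(Q)-R_W(Q')|\le\|Q-Q'\|_W$. Passing to the closed convex hull of $W$ changes nothing, so we take $W$ compact and convex.

We write $B_1,B_\infty$ for the unit balls of $\ell_1,\ell_\infty$, and $|\mu|$ for the mass of a measure $\mu$. The letter $C$ denotes a universal constant, and $C_\delta$ a constant depending only on $\delta$.

### 2.1 Related Work

**RAI games and boosting.** The algorithms of Gupta et al. [2023] use $O(D_R^2/\epsilon^2)$ members, where $D_R^2$ is the range of a regularizer on $W$. For $W=\Delta_n$ this is the $O(\epsilon^{-2}\log n)$ bound of Althöfer [1994] and Lipton and Young [1994]. Grønlund et al. [2019] found the optimal size for that set.

**Approximate Carathéodory theorems.** Independent sampling serves all desiderata together, but pays $\epsilon^{-2}$ in the smallest tolerance. Dadush et al. [2018] and Reis and Rothvoss [2022] replace sampling by vector balancing. This needs a balancing bound for the combined norm, and even for two set systems the hereditary discrepancy of a union is not bounded in terms of its parts alone [see Matoušek, 2013].

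**Combining function classes.** Attias and Kontorovich [2021] bound the fat-shattering dimension of $k$-fold aggregations by the sum of the dimensions times polylogarithmic factors. For general classes, taking a convex hull can cost a factor of order $\epsilon^{-2}$ [Mendelson and Vershynin, 2004]. Theorem 6(i) has neither loss. We know of no earlier bound on the joint ensemble size that is linear in the separate sizes and depends on nothing else.

**Tools.** We use Elton's theorem [1983], the disambiguation method of Alon et al. [2021], and the union bound behind sample compression [Littlestone and Warmuth, 1986]. Our sampling step is a case of the net theorem of Bourneuf et al. [2025], proved by the same kind of double counting. Lemma 8 is related to results of Rudelson and Vershynin [2006] on coordinate sections. Ashlagi et al. [2026] study shattering by symmetric convex classes.

## 3 Combining RAI Games

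We first define the cost of a single desideratum.

**Definition 1 (Ensemble Size).** *Let $m(W,\epsilon)$ be the least $m$ such that, for every finite class of loss vectors in $[0,1]^n$, some ensemble with at most $m$ members has RAI risk at most $\min_QR_W(Q)+\epsilon$.*

**Theorem 1 (Ensemble sizes add).** *Let $W_1,\dots,W_k$ be uncertainty sets and $\epsilon_1,\dots,\epsilon_k>0$. Every ensemble $Q$, over any hypothesis class, has a sub-ensemble $Q'$ with at most*
$$C\sum_{j=1}^k m(W_j,\epsilon_j)$$
*members such that $\|Q-Q'\|_{W_j}\le C\epsilon_j$ for all $j$.*

The sizes $m(W_j,\epsilon_j)$ concern only the values of the separate games. The conclusion preserves the loss under every weighting in every $W_j$.

**Corollary 2.**

1. *If $W\subseteq\operatorname{conv}(W_1\cup\dots\cup W_k)$, then $m(W,C\epsilon)\le C\sum_jm(W_j,\epsilon)$. This includes every nonempty set built from the $W_j$ by unions, intersections and convex combinations.*
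2. *If some ensemble has $R_{W_j}\le\tau_j$ for all $j$, then one with at most $C\sum_jm(W_j,\epsilon_j)$ members has $R_{W_j}\le\tau_j+C\epsilon_j$ for all $j$. Under the zero-one loss, its deterministic plurality vote has $j$-th risk at most $2(\tau_j+C\epsilon_j)$.*

For example, Group DRO on $K$ groups has $m\le K$ at every accuracy. A KL ball of radius $\rho$ around the empirical distribution has $m=O(1+\rho/\epsilon^2)$, by the rates of Gupta et al. So $O(K+\rho/\epsilon^2)$ members preserve all group losses to arbitrary precision and the KL-robust risk to within $\epsilon$.

### 3.1 Going from the Worst Case to a Fixed Class

A particular hypothesis class may be much easier than the worst one.

**Definition 2 (Pruning Size).** *Let $p_H(W,\epsilon)$ be the least $p$ such that every ensemble $Q$ over $H$ has a sub-ensemble $Q'$ with at most $p$ members and $\|Q-Q'\|_W\le\epsilon$.*

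**Theorem 3 (Pruning sizes add).** *Let $p=\sum_{j=1}^kp_H(W_j,\epsilon_j)$ with all $\epsilon_j>0$, and let $\delta>0$. Every ensemble $Q$ over $H$ has*

*(i) a sub-ensemble $Q'$ with at most $Cp$ members and $\|Q-Q'\|_{W_j}\le C\epsilon_j$ for all $j$;*

*(ii) a sub-ensemble $Q'$ with at most $C_\delta\, p\log^2(2k)$ members and $\|Q-Q'\|_{W_j}\le(1+\delta)\epsilon_j$ for all $j$.*

The proof uses only that each $\|\cdot\|_{W_j}$ is a seminorm. It therefore combines approximate Carathéodory bounds for arbitrary seminorms.

The next proposition shows that the sum cannot be improved. It also shows that Theorem 3 fails if Definition 2 only forbids increases in loss.

**Proposition 4.**

*(a) For all positive integers $n_1,\dots,n_k$ with sum $n$, there are sets $W_j$ and a class $H$ with $m(W_j,\epsilon)\le n_j$ and $p_H(W_j,\epsilon)\le n_j+1$ for all $\epsilon$, such that the following holds. Some ensemble has all $k$ risks equal to $1/n$, while every ensemble with at most $n/2$ members has some risk at least $2/n$.*

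*(b) For every $r$ there are $H,W_1,W_2$ such that every ensemble has, for each $j$, a single member whose loss is no larger under any $w\in W_j$. Yet some ensemble cannot be reduced to fewer than $r/3$ members without raising its loss by more than $1/r$ under some $w\in W_1\cup W_2$.*

See Appendix E for the proofs of the results in this section.

## 4 Algorithms

The input to pruning is any ensemble, such as the output of the algorithms of Gupta et al. We restrict $H$ to its members, so $H$ is finite. The number of members we keep is governed by the following dimension.

**Definition 3 (Shattering).** *For a finite set $X$, a* body *is a nonempty compact convex set $F=-F\subseteq\mathbb R^X$, possibly with empty interior. It* shatters *$D\subseteq X$ if, for each $\sigma\in\{\pm1\}^D$, some $f\in F$ has $\sigma(x)f(x)>1$ for all $x\in D$. Let $\operatorname{fat}(F)$ be the largest size of a shattered set.*

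A seminorm $\|\cdot\|$ on $\mathbb R^H$ has dual ball $F^*=\{f:\langle a,f\rangle\le\|a\|\text{ for all }a\}$. Its *associated body* is
$$F=2F^*+[-T,T]\mathbf 1,$$
where $T$ is sufficiently large. Call a pair of sets $(S,S')$ *separated* if some $f\in F$ has $f>1$ on $S$ and $f<-1$ on $S'$. For nonempty sets, the minimax theorem gives
$$(S,S')\text{ is separated}\iff\|\alpha-\beta\|>1\text{ for all }\alpha\in\Delta_S,\ \beta\in\Delta_{S'}.\tag{1}$$
A pair with an empty side is separated by a constant function. Hence $\operatorname{fat}(F)\ge1$, and its value does not depend on $T$. We denote it by $\operatorname{fat}\|\cdot\|$.

The basic step moves as much weight as possible onto a small set $S$, at a cost of at most one per unit moved:
$$\max_{\alpha,\beta\ge0}\ |\beta|\quad\text{s.t.}\quad\operatorname{supp}\alpha\subseteq S,\quad\beta\le Q|_{S^c},\quad|\alpha|=|\beta|,\quad\|\alpha-\beta\|\le|\beta|.\tag{2}$$
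This is a convex program. We use it once to halve the weight left to prune, and once to reduce the number of members.

> **Algorithm 1.** Pruning, given a seminorm and an integer $d\ge\operatorname{fat}\|\cdot\|$.
>
> **Move**$(Q,\mu)$:
> 1. Let $S$ be the set of $8d$ independent draws from $\mu$, and solve (2).
> 2. Put $P=Q|_S+\alpha$ and $Z=Q|_{S^c}-\beta$.
> 3. If $\mu(\operatorname{supp}Z)\le1/2$, return $(P,Z)$. Otherwise repeat.
>
> **Prune**$(Q,J)$:
> 1. If $J=0$, return any single member of $Q$.
> 2. Let $(P,Z)=\mathrm{Move}(Q,Q)$.
> 3. Let $Q_1=P+|Z|\cdot\mathrm{Prune}(Z/|Z|,J-1)$, omitting the last term if $Z=0$.
> 4. Let $(P',Z')=\mathrm{Move}(Q_1,\mathrm{Unif}(\operatorname{supp}Q_1))$, and return $P'+Z'$.

**Proposition 5 (Pruning).** *Let $\Delta$ be the diameter of the set of ensembles in $\|\cdot\|$, and let $d\ge\operatorname{fat}\|\cdot\|$ be an integer.*

*(a) $\mathrm{Prune}(Q,J)$ solves $O(J)$ convex programs in expectation. It returns a sub-ensemble with at most $24d$ members, within distance $3+2^{-J}\Delta$ of $Q$.*

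*(b) For each integer $t\ge0$, every ensemble has a sub-ensemble with at most $8d(t+3)$ members, within distance $1+2^{1-t}$.*

*(c) Conversely, let $0<\eta<1$. If every ensemble has a sub-ensemble with at most $p$ members within distance $1-\eta$, then $\operatorname{fat}\|\cdot\|\le p/\eta$.*

See Appendix C for the proof. To handle $k$ desiderata, we run Algorithm 1 with a constant multiple of $\max_j\|\cdot\|_{W_j}/\epsilon_j$. It remains to bound the dimension of this seminorm.

## 5 Additivity Guarantees

If a common $T$ is used, the body associated with a maximum of seminorms is the convex hull of the union of their bodies. The following theorem is therefore what we need.

**Theorem 6.** *Let $F_1,\dots,F_k\subseteq\mathbb R^X$ be bodies with $\operatorname{fat}(F_j)\le d_j$, where the $d_j$ are positive integers. Put $G=\operatorname{conv}\bigcup_jF_j$ and $\bar d=\sum_jd_j$.*

*(i) There is a universal constant $\Gamma_0$ such that $\operatorname{fat}(G/\Gamma_0)\le1200\,\bar d$.*

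*(ii) For every $\delta>0$, $\operatorname{fat}(G/(1+\delta))\le C_\delta\,\bar d\log^2(2k)$.*

The difficulty is that the bodies can be arbitrarily large compared with the scale of shattering. Large elements of different bodies may cancel and leave a small function with any sign pattern. Ordinary covering numbers account for this at the price of a logarithm of the diameter. We avoid that price by covering each body with a shrunken copy of itself plus a bounded error.

**Lemma 7 (Doubling).** *Let $F\subseteq\mathbb R^N$ be a body with $\operatorname{fat}(F)\le d$, where $d$ is a positive integer, and let $0<\theta\le1$.*

*(i) $F$ is covered by at most $(1+2/\theta)^{160d}$ translates of $\theta F+C_0NB_1$, where $C_0$ is universal.*

*(ii) If $d\le N$, then $F$ is covered by at most $\exp(C_\theta\, d\log^2(2N/d))$ translates of $\theta F+(1+\theta)^2B_\infty$.*

Under convex combinations, the numbers of translates multiply while the errors average. If $G$ contained a large cube, it would absorb the averaged error. Then $G$ would be covered by too few smaller copies of itself to account for its volume. Appendix D gives the details.

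## 6 Conclusion

RAI games were introduced so that several desiderata could be pursued together. We have shown that any combination of risk levels attainable by an ensemble is approximately attainable by one whose size is of the order of the sum of the separate sizes. A size bound proved for one uncertainty set, by any method, can thus be used alongside bounds for any others.

## Appendix A: Limitations

The universal constants are large, and we report no experiments. We do not know whether the factor $\log^2(2k)$ in Theorem 3(ii) is needed. Our bounds concern the size of the final ensemble, and training may use more base learners before pruning.

## Appendix B: Background

Besides the finite-dimensional minimax theorem and Hoeffding's inequality, we use three classical results.

**Sauer–Shelah lemma.** A subset of $\{\pm1\}^N$ of VC dimension at most $d\le N$ has at most $\sum_{i\le d}\binom Ni\le(eN/d)^d$ elements. If $\operatorname{fat}(F)\le d$, this applies to the patterns $\sigma$ on a list $x_1,\dots,x_N$ for which some $f\in F$ has $\sigma_if(x_i)>1$ for all $i$. We call these patterns *realized*. The list may contain repetitions.

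**Elton's theorem [1983].** For each $\kappa>0$ there is $c>0$ with the following property. Let $v_1,\dots,v_m$ lie in the unit ball of a real normed space, and suppose $\mathbb E\|\sum_i\sigma_iv_i\|\ge\kappa m$ for uniform random signs. Then some $R\subseteq[m]$ with $|R|\ge cm$ satisfies $\|\sum_{i\in R}a_iv_i\|\ge c\sum_{i\in R}|a_i|$ for all real $a_i$.

**Rogers–Shephard inequality [1957].** Every compact convex $A\subseteq\mathbb R^N$ satisfies $\operatorname{vol}(A-A)\le4^N\operatorname{vol}(A)$.

## Appendix C: Algorithms (Proof of Proposition 5)

**The sample.** Put $r=8d$. Call $S$ *bad* if $(S,S')$ is separated for some $S'$ with $\mu(S')>1/2$. Let $\pi$ be the probability that $r$ draws form a bad set.

Draw $2r$ points independently from $\mu$. The first $r$ are separated from the last $r$ with probability at least $\pi2^{-r}$. By exchangeability and the Sauer–Shelah lemma, this probability is at most $(16e)^d/\binom{2r}r$. Since $\binom{2r}r\ge4^r/(2\sqrt r)$,
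$$\pi\le(e/16)^d\sqrt{32d}<0.97.$$

**The move.** At an optimum of (2), the pair $(S,\operatorname{supp}Z)$ is separated. Otherwise (1) gives distributions $\alpha'$ on $S$ and $\beta'$ on $\operatorname{supp}Z$ with $\|\alpha'-\beta'\|\le1$, and adding a small multiple of $(\alpha',\beta')$ improves the solution. So Move stops whenever $S$ is not bad, which takes $O(1)$ trials in expectation. Its output satisfies
$$\|P+Z-Q\|=\|\alpha-\beta\|\le|\beta|\le1-|Z|.\tag{3}$$

**Part (a).** We use induction on $J$, the case $J=0$ being clear. The ensemble $Q_1$ has at most $8d+24d$ members, so the output has at most $8d+16d$.

In line 2 of Prune, $|Z|\le Q(\operatorname{supp}Z)\le1/2$. If the recursive call has error at most $u$, where $u\ge1$, then (3) gives
$$\|Q_1-Q\|\le1-|Z|+|Z|u\le(1+u)/2.\tag{4}$$
Line 4 adds at most $1$. With $u=3+2^{1-J}\Delta$, the total is $3+2^{-J}\Delta$.

**Part (b).** For $t=0$, let $J\to\infty$ and use compactness. To pass from $t$ to $t+1$, perform lines 2 and 3 only, using the statement for $t$ in place of the recursive call. This adds at most $8d$ members, and (4) gives the error.

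**Part (c).** Suppose that a set $D$ with $|D|>p/\eta$ is shattered. Let $Q$ be uniform on $D$, and let $Q'$ be a sub-ensemble with at most $p$ members. Then $Q'-Q=s(\alpha-\beta)$, where $\alpha,\beta$ are distributions on disjoint subsets of $D$ and $s\ge1-p/|D|>1-\eta$. By (1), $\|Q'-Q\|>1-\eta$, a contradiction. ∎

## Appendix D: Additivity

### D.1 Proof of Lemma 7(i)

We first show that $O(d)$ coordinates control the average size of a function in $F$.

**Lemma 8.** *Let $F\subseteq\mathbb R^X$ be a body with $\operatorname{fat}(F)\le d$, where $d$ is a positive integer. For each probability measure $\mu$ on $X$ there is a set $S$ of at most $160d$ points such that every $f\in F$ vanishing on $S$ has $\int|f|\,d\mu\le C_1$. The constant $C_1$ is universal.*

*Proof.* Let $\mathcal G=\operatorname{conv}\{1+|f|:f\in F\}$, which is compact. Say that a measure $\nu$ *controls* $\mu$ if $\int g\,d\mu\le\int g\,d\nu$ for all $g\in\mathcal G$. This relation is transitive and is preserved by sums and positive multiples.

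**Step 1: dropping points.** Take any $m\ge20d$ distinct points and restrict $F$ to them. Define a norm on $\mathbb R^m$ by
$$\|y\|_*=\inf\{tm+\|y-tf\|_1:t\ge0,\ f\in F\}.$$
Then $\|y\|_*\le\|y\|_1$, and $\|f\|_*\le m$ for $f\in F$.

Suppose a sign vector has $\|\sigma\|_*<m/20$, witnessed by $t$ and $f$. Then $t<1/20$, and $|\sigma_i-tf_i|<1/2$ on a set $U$ of at least $0.9m$ indices. Thus $\sigma_if_i>1$ on $U$.

By the entropy bound for binomial sums, there are at most $2^{0.47m}$ choices of $U$. Each has at most $2^{0.29m}$ realized patterns, because $d\le m/20$. Hence
$$\Pr(\|\sigma\|_*<m/20)\le2^{(0.47+0.29-0.9)m}\le1/2,$$
and $\mathbb E\|\sigma\|_*\ge m/40$.

Apply Elton's theorem to the coordinate vectors. We may take $c\le1/4$ and $|R|=\lceil cm\rceil\le m/2$. Let $R'$ consist of the other points among the $m$. Every $f\in F$ satisfies $c\|f_R\|_1\le\|f_R\|_*\le m+\|f_{R'}\|_1$. As $m\le2|R'|$, it follows that
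$$\sum_{x\in R}g(x)\le\frac4c\sum_{x\in R'}g(x)\qquad\text{for all }g\in\mathcal G.\tag{5}$$

**Step 2: halving the support.** Let a measure $\nu$ have $v\ge40d$ support points. Apply Step 1 to its $m=\lceil v/2\rceil$ lightest points, each of which has weight at most $|\nu|/m$. Delete the weight on $R$, and add $4|\nu|/(cm)$ at each point of $R'$. By (5), the new measure controls $\nu$. Its mass is at most $(1+4/c)|\nu|$, and it has at most $(1-c/2)v$ support points.

Repeating this at most $\lceil2/c\rceil$ times gives a universal constant $\Lambda\ge1$ with the following property.

> (H) If $v\ge80d$, every measure $\nu$ on at most $v$ points is controlled by a measure of mass at most $\Lambda|\nu|$ on at most $v/2$ of those points.

Iterating (H) would make the mass grow with $|X|$. The next two steps prevent this.

**Step 3: controlling most of the mass.** Put $b=1/(2\Lambda)$ and $s=80d$. Fix a universal integer $q\ge3$ with $b^22^q>4(1+q)$, and put $L=8\Lambda^q/b$. We claim that every probability measure $\mu$ splits as $\mu'+\mu''$, where $|\mu''|\le b$ and $\mu'$ is controlled by a measure of mass $L$ on at most $2s$ points.

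Suppose not. For a multiset $S$ of $2s$ points, let $U_S$ be its empirical distribution. For each $\mu'$ with $0\le\mu'\le\mu$ and $|\mu'|\ge1-b$, some $g\in\mathcal G$ has $\int g\,d\mu'>L\int g\,dU_S$. By the minimax theorem, a single $g_S\in\mathcal G$ works for all these $\mu'$. The set
$$E_S=\Big\{x:g_S(x)>L\int g_S\,dU_S\Big\}$$
has $\mu(E_S)>b$. Otherwise the restriction of $\mu$ to its complement would contradict the choice of $g_S$.

Draw $m=2^qs$ independent points from $\mu$, with empirical distribution $\hat\mu$. Applying (H) $q$ times controls $\hat\mu$ by a measure of mass at most $\Lambda^q$ on at most $s$ sample points. Round its weights up to multiples of $\Lambda^q/s$, and pad to exactly $2s$ units. This gives a multiset $I$ of $2s$ sample indices, with points $S$, such that $2\Lambda^qU_S$ controls $\hat\mu$. Markov's inequality yields
$$\hat\mu(E_S)\le2\Lambda^q/L=b/4.\tag{6}$$
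So for every sample, some $I$ satisfies (6).

For a fixed $I$, at least $m-2s\ge3m/4$ sample points are independent of $S$. Each lies in $E_S$ with probability greater than $b$. By Hoeffding's inequality, (6) has probability at most $e^{-b^2m/2}$. There are at most $\binom{m+2s}{2s}\le(e2^q)^{2s}$ multisets $I$. The probability that any of them satisfies (6) is thus at most
$$\exp\big(2s(1+q)-b^22^qs/2\big)<1.$$
This contradiction proves the claim.

**Step 4: contraction.** For a probability measure $\mu$ on $X$, consider the infimum of the masses of measures on at most $2s$ points that control it. Let $M$ be the supremum of this quantity over $\mu$. It is finite, by repeated use of (H).

Split $\mu$ as in Step 3, control the two parts separately, and apply (H) with $v=4s$. This gives
$$M\le\Lambda(L+bM)=\Lambda L+M/2,$$
so $M\le2\Lambda L$. Choose a measure $\nu$ controlling $\mu$, with at most $2s=160d$ support points and mass at most $C_1=2\Lambda L+1$. If $f\in F$ vanishes on its support, then $\int(1+|f|)\,d\mu\le|\nu|\le C_1$. ∎

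To prove Lemma 7(i), take $S$ from Lemma 8 for the uniform measure on the $N$ coordinates. The usual volume bound, applied in the span of $F|_S$, covers $F|_S$ by at most $(1+2/\theta)^{|S|}$ translates of $\theta F|_S$ with centers in $F|_S$. Lift each center to $F$.

For each $f\in F$ there are then a center $f_0$ and some $g\in F$ such that $u=f-f_0-\theta g$ vanishes on $S$. Since $u\in3F$, we have $\|u\|_1\le3C_1N$. Take $C_0=3C_1$. ∎

### D.2 Proof of Lemma 7(ii)

**Disambiguation.** We recall the argument of Alon et al. [2021] to record the count we need. Let $\mathcal C$ be a class of partial sign vectors on $v\ge d$ points. A set is shattered if every sign pattern on it occurs with no undefined entry. Suppose no $d+1$ points are shattered.

Let $s(\mathcal C)$ count the shattered sets, and let $\mathcal C_{x,\pm}$ be the subclass with label $\pm$ at $x$. Then
$$s(\mathcal C)\ge s(\mathcal C_{x,+})+s(\mathcal C_{x,-}).$$
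Indeed, sets shattered by either subclass omit $x$, and a set shattered by both is still shattered by $\mathcal C$ after $x$ is added.

To complete a vector of $\mathcal C$, visit the points in order, starting with $\mathcal C'=\mathcal C$. At $x$, predict the sign that maximizes $s(\mathcal C'_{x,\pm})$, with a fixed rule for ties. If the vector has the opposite sign, correct the prediction and restrict $\mathcal C'$ to that sign. Each correction at least halves $s(\mathcal C')$, which stays positive. So there are at most $r=d\log_2(ev/d)$ corrections. Their positions determine the completion, so there are at most $\sum_{i\le r}\binom vi\le(ev/d)^r$ completions.

**Local covering.** Fix a cube $y+(16/\theta)B_\infty$. In each coordinate, place thresholds at spacing $\theta$ across the side of the cube. Each $f\in F$ in the cube labels the pair $(i,t)$ with $+$ if $f_i>t+1$ and with $-$ if $f_i<t-1$. Otherwise the label is undefined.

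A shattered set of pairs uses distinct coordinates. If $f^\sigma$ are its witnesses, then the functions $(f^\sigma-f^{-\sigma})/2\in F$ shatter those coordinates. Hence at most $d$ pairs are shattered.

Two functions with a common completion differ by at most $2+\theta$ in each coordinate. Therefore the intersection of $F$ with any cube of half-side $16/\theta$ is covered by at most
$$E=\exp\big(C_\theta\,d\log^2(2N/d)\big)$$
cubes of half-side $1+\theta$.

**From local to global.** Choose a maximal family $f_1,\dots,f_M\in F$ whose pairwise differences lie outside $\theta F+8B_\infty$. Choose a maximal family $u_1,\dots,u_P\in(\theta/2)F$ whose pairwise $\ell_\infty$ distances exceed $8$. The $MP$ points $f_a+u_b$ lie in $2F$ and have pairwise distances greater than $8$.

By maximality of the second family, $F$ is covered by $P$ cubes of half-side $16/\theta$. So $2F$ is covered by $PE$ cubes of half-side $4$. Each contains at most one of the $MP$ points, and hence $M\le E$.

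By maximality of the first family, each $f\in F$ has some $a$ and some $g\in F$ with
$$f-\theta g\in(1+\theta)F\cap(f_a+8B_\infty).$$
By local covering, this set is covered by $E$ cubes of half-side $(1+\theta)^2$. Thus $E^2$ translates of $\theta F+(1+\theta)^2B_\infty$ cover $F$. ∎

### D.3 Proof of Theorem 6

Suppose $G/\Gamma$ shatters $N$ points, and restrict all bodies to them. For each $a\in\mathbb R^N$, a witness for its sign pattern gives $\max_{f\in G}\langle a,f\rangle\ge\Gamma\|a\|_1$. Hence
$$\Gamma B_\infty\subseteq G.\tag{7}$$

Let $1/\theta$ be an integer. Suppose each $F_j$ is covered by $M_j$ translates of $\theta F_j+K$, for a common body $K$. Write a point of $G$ as a convex combination $\sum_j\lambda_jf_j$ with $f_j\in F_j$. Round each $\lambda_j$ up to a multiple $\lambda_j'$ of $\theta/k$. Since $0\in F_j$, the point lies in $\sum_j\lambda_j'F_j$.

We have $\sum_j\lambda_j'\le1+\theta$, and there are at most $\binom{k/\theta+2k}k\le(e(2+1/\theta))^k$ possible vectors $\lambda'$. It follows that $G$ is covered by at most
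$$M=\big(e(2+1/\theta)\big)^k\prod_jM_j\quad\text{translates of}\quad(1+\theta)(\theta G+K).\tag{8}$$

**Part (i).** Take $\theta=1/64$, $K=C_0NB_1$ and $\Gamma=\Gamma_0=64C_0$. Rounding coordinates toward zero covers $NB_1$ by at most $2^N\binom{2N}N\le8^N$ translates of $B_\infty$. By (7) and (8), $G$ is covered by $8^NM$ translates of $2\theta(1+\theta)G\subseteq G/16$.

Comparing volumes gives $16^N\le8^NM$. By Lemma 7(i),
$$N\le\log_2M\le k\log_2(66e)+160\,\bar d\log_2129\le1200\,\bar d.$$

**Part (ii).** We may assume $N\ge\bar d$. Take $\Gamma=1+\delta$ and $K=(1+\theta)^2B_\infty$. Choose $\theta$, depending only on $\delta$, so that
$$\rho=(1+\theta)\Big(\theta+\frac{(1+\theta)^2}{1+\delta}\Big)<1.$$
By (7) and (8), $G$ is covered by $M$ translates of $\rho G$. So $\rho^{-N}\le M$, and Lemma 7(ii) gives
$$N\le C_\delta\sum_jd_j\log^2(2N/d_j).$$

Put $x_j=d_j/\bar d$. Then $\sum_jx_j\log^2(1/x_j)\le C\log^2(2k)$. To see this, use $\log(1/x_j)\le2\log k$ when $x_j\ge k^{-2}$, and $x_j\log^2(1/x_j)\le C\sqrt{x_j}\le C/k$ otherwise. Consequently
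$$N/\bar d\le C_\delta\big(\log^2(2N/\bar d)+\log^2(2k)\big).$$
After enlarging the constant, this implies $N\le C_\delta\,\bar d\log^2(2k)$. ∎

## Appendix E: Combining RAI Games

Throughout, we replace $H$ by the members of $Q$. This cannot increase a pruning size.

### E.1 Proof of Theorem 3

Fix $0<\eta<1$ and put $\|\cdot\|_j=(1-\eta)\|\cdot\|_{W_j}/\epsilon_j$. By Proposition 5(c), the dimensions of these seminorms sum to at most $p/\eta$. Let $F_j$ be their associated bodies, with a common large $T$. The body associated with $\max_j\|\cdot\|_j/\Gamma$ is $\Gamma^{-1}\operatorname{conv}\bigcup_jF_j$.

For (i), take $\eta=1/2$ and $\Gamma=\Gamma_0$. Theorem 6(i) bounds the dimension by $2400p$. Proposition 5(b) with $t=0$ then gives $O(p)$ members and $\|Q-Q'\|_{W_j}\le6\Gamma_0\epsilon_j$.

For (ii), choose $\eta$ with $(1+\eta)^2/(1-\eta)\le1+\delta$, and take $\Gamma=1+\eta$. Apply Theorem 6(ii), and then Proposition 5(b) with $2^{1-t}\le\eta$. ∎

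### E.2 Proof of Theorem 1 and Corollary 2

By Theorem 3(i), it suffices to prove that for all $H$, $W$ and $\epsilon$,
$$p_H(W,C\epsilon)\le C\,m(W,\epsilon).\tag{9}$$
Put $m=m(W,\epsilon)$ and $\gamma=5\epsilon$. Let
$$A=\{(\langle w,\ell_h\rangle)_{h\in H}:w\in W\}.$$
This set is compact and convex, but it need not be symmetric.

**Step 1: a shattered set gives a hard game.** We claim that there are no hypotheses $h_1,\dots,h_{2m}$ and thresholds $t_i$ such that every sign vector $\sigma$ has some $w\in W$ with
$$\sigma_i(\langle w,\ell_{h_i}\rangle-t_i)\ge\gamma\quad\text{for all }i.$$

Suppose there are. Then $t_i\in[0,1]$. Let $z_i=\ell_{h_i}-t_i\mathbf 1$, let $\bar z$ be their mean, and consider the $2m$ loss vectors $\frac12\mathbf 1+\frac14(z_i-\bar z)\in[0,1]^n$. Their uniform ensemble has risk $1/2$.

For an ensemble $Q'$ with at most $m$ members, the vector $a_i=Q'_i-1/(2m)$ has $\|a\|_1\ge1$. Choose $w$ for the sign pattern of $a$. The risk of $Q'$ is at least
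$$\frac12+\frac14\sum_ia_i\langle w,z_i\rangle\ge\frac12+\frac\gamma4>\frac12+\epsilon.$$
This contradicts the definition of $m$.

**Step 2: symmetrization.** We claim that $F_1=(A-A)/(400\gamma)$ has $\operatorname{fat}(F_1)<4m$. Otherwise project onto $N=4m$ shattered coordinates, where $K=400\gamma B_\infty\subseteq A-A$. In particular, $A$ has positive volume there.

The set $A-K$ lies in a translate of $2(A-A)$. By the Rogers–Shephard inequality, its volume is at most $8^N\operatorname{vol}(A)$. The function $x\mapsto\operatorname{vol}(A\cap(x+K))$ vanishes outside $A-K$ and has integral $\operatorname{vol}(A)\operatorname{vol}(K)$. So for some $x$,
$$\operatorname{vol}(A\cap(x+K))\ge8^{-N}\operatorname{vol}(K)=(100\gamma)^N.$$
By averaging, some translate of the lattice $2\gamma\mathbb Z^N$ has at least $50^N$ points in $A\cap(x+K)$.

These points take at most $401$ values in each coordinate. Encode each point by its comparisons with the at most $400N$ midpoints between consecutive lattice values. This encoding is injective. A shattered set of comparisons uses distinct coordinates and has margin $\gamma$, so by Step 1 it has fewer than $N/2$ elements. The Sauer–Shelah lemma bounds the number of points by $(800e)^{N/2}<50^N$, a contradiction.

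**Step 3: conclusion.** Fix $a_0\in A$. The dual ball of $\|\cdot\|_W$ is $\operatorname{conv}(A\cup-A)$, which is contained in $(A-A)+[-1,1]a_0$. Hence the body associated with $\|\cdot\|_W/(8000\,\Gamma_0\epsilon)$ lies in
$$\frac{F_1+F_2}{2\Gamma_0}\subseteq\frac1{\Gamma_0}\operatorname{conv}(F_1\cup F_2),$$
where $F_2$ is a sufficiently large body in $\operatorname{span}\{a_0,\mathbf 1\}$. Since $\operatorname{fat}(F_2)\le2$, Theorem 6(i) bounds the dimension by $1200(4m+2)$. Proposition 5(b) now gives (9), and Theorem 1 follows.

For Corollary 2(1), apply Theorem 1 to an optimal ensemble for $W$, and use $\|\cdot\|_W\le\max_j\|\cdot\|_{W_j}$. For (2), apply it to the given ensemble. Wherever the plurality vote errs, the correct label has weight at most $1/2$. So the loss vector of the vote is at most $2\ell_{Q'}$ in every coordinate. ∎

### E.3 Proof of Proposition 4

(a) Split the $n$ samples into blocks of sizes $n_j$, and let $W_j$ be the simplex on block $j$. The adversary in the $j$-th game has $n_j$ pure strategies, so the learner has an optimal strategy with at most $n_j$ members. Carathéodory's theorem gives $p_H(W_j,\epsilon)\le n_j+1$.

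Let $H$ have $n$ hypotheses, with hypothesis $i$ erring only on sample $i$. The uniform ensemble has every risk equal to $1/n$. An ensemble with at most $n/2$ members puts weight at least $2/n$ on one of them, so its risk on the corresponding block is at least $2/n$.

(b) Let $H=\{1,\dots,r\}$, and take samples $u_t,v_t$ for $t\in[r]$. Hypothesis $i$ errs on $u_t$ exactly when $i>t$, and on $v_t$ exactly when $i\le t$. Let $W_1$ and $W_2$ be the simplices on the $u_t$ and the $v_t$, respectively. The smallest member of an ensemble is no worse than the ensemble throughout $W_1$, and the largest is no worse throughout $W_2$.

Now let $Q$ be uniform. Suppose $Q'$ raises the loss by at most $1/r$ under every $w\in W_1\cup W_2$. Then its distribution function is within $1/r$ of that of $Q$. Each atom of $Q'$ is therefore at most $3/r$, so $Q'$ has at least $r/3$ members. ∎
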